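# Conditions for global optimality of gradient search in pulse-width modulated linear quadratic control, with applications in hybrid MPC

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study finite-horizon control of a linear plant through a fixed-frequency pulse-width modulator. The switched dynamics are exact, the cost is a continuous-time quadratic with positive definite running and terminal weights, and the duty cycles are constrained to $[\delta,1-\delta]$ with $\delta>0$. This cost need not be quasiconvex. We prove that it nevertheless has exactly one stationary point, provided that the switching frequency exceeds a conservative threshold and the modulated edges are matched to the solution of the averaged problem. Projected gradient search then reaches the global optimum from any starting point, in a number of steps polynomial in the horizon, a bound on the data, $1/\delta$ and the number of accurate digits. Above the threshold, a matched choice of edges exists for every initial state within the data bound, and one preliminary gradient search finds it. Two converter examples show that matching cannot be omitted, and that sampling the cost can create exponentially many local minima at arbitrarily high frequencies.**

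## I. INTRODUCTION

This paper asks when a gradient search solves the model predictive control (MPC) problem of a pulse-width modulated (PWM) linear system to global optimality. The averaged model [12] leads to a convex problem but ignores the switching ripple. Piecewise affine (PWA) models [7] describe the switching more accurately, at the price of a mixed-integer program.

Almér, Mariéthoz and Morari [1] proposed to avoid the integer search by verifying quasiconvexity. They found that, in two or more variables, their piecewise quadratic cost is quasiconvex only if it is convex. For a step-down converter this holds on part of the state space, and they did not expect it to hold for all relevant initial states in general.

We obtain the guarantee they sought for a different formulation of the same control task. We keep the exact switched dynamics and integrate the squared error over continuous time, with positive definite weights. Our main result, Theorem 5.1, states that this cost has a single stationary point and that projected gradient search finds it in polynomially many steps. Saturation of the duty cycle is allowed. There are three hypotheses:

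- The switching period is below a threshold.
- There is a positive minimum pulse width, which may be arbitrarily small.
- The modulated edges satisfy a matching condition.

The trailing-edge modulator of [1] is matched at high frequency if the switching function of the averaged problem has no zero of negative slope. Inside the horizon, such a zero is a jump of the optimal averaged duty cycle from its lower to its upper bound. If the controller may modulate the leading edge near these zeros, every initial state is covered. The threshold then depends only on a bound on the data, and for stable plants it does not depend on the horizon.

The result does not follow from closeness to the averaged problem. In Section VII we give a converter for which the theorem applies although the Hessian has, at some points, a number of negative eigenvalues proportional to the number $N$ of periods. For the same converter the sampled cost, which has the same averaged limit, has at least $2^{N/4}$ strict local minima.

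A sampled-data MPC formulation that accounts for the behavior between samples was applied to an inverter in [2]. Switching time optimization [5], [14] and the hybrid MPC method of [17] give local guarantees. Convex relaxations of pulse pattern problems [13], [15] give lower bounds on the optimal cost. The invexity theorem of [3] gives global optimality of interior stationary points, but requires as many penalized outputs as decision variables, which excludes an integral cost. We know of no earlier uniqueness theorem or polynomial iteration bound for the exact PWM problem with a plant of arbitrary order.

Our strategy is to show that every stationary point is a nondegenerate minimum. This strategy is classical; see [6] for scalar quantizers and [11] for equilibrium problems. The new ingredient is an inequality for the slopes of a switching function at its zeros. It holds because the switch takes values in an interval of length one.

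Section II defines the problem and Section III gives a general uniqueness criterion. Section IV proves the one-dimensional inequality, which Section V uses to prove the main theorem. Section VI treats the choice of edges in MPC. Section VII contains the examples and Section VIII concludes.

## II. PULSE-WIDTH MODULATED SYSTEMS

Consider the system and cost

$$\dot x=Ax+bs(t)+f(t),\qquad x(0)=x_0\in\mathbb R^n,$$

$$J=\frac12\int_0^H x'Qx\,dt+\frac12x(H)'Px(H), \tag{1}$$

where $b\ne0$, $f$ is Lipschitz, $Q=Q'>0$ and $P=P'>0$. Tracking of a reference with Lipschitz derivative is included by taking $x$ to be the tracking error. After a linear change of coordinates and a scaling of $J$, we may assume $Q=I$ and $|b|=1$.

Let $H=NT$, where $T$ is the switching period, and let $0\le\delta<1/2$. The decision variable is the vector $\tau$ of switching instants, which ranges over the box

$$\Omega:=\prod_{k=0}^{N-1}\,[(k+\delta)T,\ (k+1-\delta)T].$$

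A *pattern* $o\in\{1,-1\}^N$ specifies which edge is modulated in each period $[kT,(k+1)T)$.

- In a *trailing* period ($o_k=1$), $s=1$ before $\tau_k$ and $s=0$ after it.
- In a *leading* period ($o_k=-1$), $s=0$ before $\tau_k$ and $s=1$ after it.

In both cases the duty cycle $d_k$, the mean of $s$ over the period, ranges over $[\delta,1-\delta]$. For a fixed pattern, $J$ is a function on $\Omega$.

The size of the data is measured by a number $R\ge1$ such that

$$\|A\|,\ \|P\|,\ \|P^{-1}\|,\ |x_0|,\ \sup|f|,\ \operatorname{Lip}f,\ 1/H\ \le R,$$

$$\|e^{At}\|\le Re^{-t/R},\qquad 0\le t\le H. \tag{2}$$

Every problem satisfies (2) for some $R$. If $A$ is Hurwitz and $f$ is bounded and Lipschitz on $[0,\infty)$, one $R$ serves for all $H\ge1$. The letter $C$ denotes constants bounded by universal polynomials in $R$. We also put

$$K:=20R^8,\qquad h:=\frac1{100K},\qquad M:=\frac h{400K}. \tag{3}$$

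For a measurable input with values in $[0,1]$, define the costate $p$ and the *switching function* $\sigma$ by

$$\dot p=-A'p-x,\qquad p(H)=Px(H),\qquad \sigma:=b'p.$$

Differentiating twice, as in the theory of singular arcs [10], gives

$$\ddot\sigma=w-s,\qquad w:=b'\big(A'^2p+(A'-A)x-f\big). \tag{4}$$

Variation of constants and (2) give $|x|\le3R^3$ and $|p|\le6R^5$. Hence $|\dot x|\le5R^4$, $|\dot p|\le9R^6$ and

$$|x|,\ |\dot x|,\ |\sigma|,\ |\dot\sigma|,\ |\ddot\sigma|,\ \operatorname{Lip}w\ \le K. \tag{5}$$

As a functional of $s$, the cost is a convex quadratic with gradient $\sigma$. Its second derivative has the kernel

$$G(t,t_1)=\int_{\max\{t,t_1\}}^H b'e^{A'(\theta-t)}e^{A(\theta-t_1)}b\,d\theta+b'e^{A'(H-t)}Pe^{A(H-t_1)}b.$$

It follows that $J$ is $C^2$ on $\Omega$, with

$$\partial_kJ=o_k\sigma(\tau_k),\qquad \nabla^2J=\big[o_jo_kG(\tau_j,\tau_k)\big]+\operatorname{diag}\big(o_k\dot\sigma(\tau_k)\big). \tag{6}$$

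Equivalently, with $z(t):=\sum_{\tau_k\le t}e^{A(t-\tau_k)}b\,o_kv_k$,

$$v'\nabla^2J\,v=\int_0^H|z|^2dt+z(H)'Pz(H)+\sum_k o_k\dot\sigma(\tau_k)v_k^2. \tag{7}$$

Since $|G(t,t_1)|\le2R^3e^{-|t-t_1|/R}$, the absolute row sums of the first matrix in (6) are at most $10R^4/T$ when $T\le1$. In that case

$$\|\nabla^2J\|\le 2K/T. \tag{8}$$

## III. STATIONARY POINTS

*Definition 3.1:* A vector $g$ is a *residual* of $F:\Omega\to\mathbb R$ at $\tau$ if

$$(\nabla F(\tau)-g)'(\theta-\tau)\ge0\qquad\forall\theta\in\Omega.$$

The point $\tau$ is *stationary* if $0$ is a residual. It is *$\epsilon$-stationary* if some residual satisfies $\|g\|_\infty<\epsilon$.

Let $\Pi$ be the projection onto $\Omega$. *Gradient search* with step $1/\Lambda$ is the iteration $\tau^+=\Pi(\tau-\nabla F(\tau)/\Lambda)$. The next lemma is a quantitative form of the classical uniqueness principle. Its last step is the usual Polyak–Łojasiewicz argument [9].

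*Lemma 3.1:* Let $F$ be $C^2$ on $\Omega$, with $\|\nabla^2F\|\le\Lambda$ and $\max F-\min F\le D$. Let $\epsilon>0$ and $0<\lambda\le\Lambda$. Suppose that at every $\epsilon$-stationary point $\tau$ we have $v'\nabla^2F(\tau)v\ge\lambda|v|^2$ for all $v$ supported on

$$Z(\tau):=\{k:\ |\partial_kF(\tau)|\le\epsilon\}.$$

Then $F$ has exactly one stationary point, and its sublevel sets are connected. From any starting point, gradient search achieves $F-\min F\le\zeta$ within

$$1+\frac{8\Lambda D}{\epsilon^2}+\frac{17\Lambda}{\lambda}\max\Big\{0,\log\frac D\zeta\Big\} \tag{9}$$

steps.

*Proof:* Fix $g$ with $\|g\|_\infty<\epsilon$. Put $F_g(\tau):=F(\tau)-g'\tau$, and let $\Psi_g$ be one step of gradient search for $F_g$. The standard descent inequality

$$F_g(\tau)-F_g(\Psi_g(\tau))\ge\frac\Lambda2|\Psi_g(\tau)-\tau|^2 \tag{10}$$

shows that every orbit accumulates at a fixed point of $\Psi_g$, that is, at a stationary point of $F_g$.

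Let $\tau$ be a stationary point of $F_g$. It is $\epsilon$-stationary for $F$. Let $S$ be the set of points of $\Omega$ that agree with $\tau$ outside $Z(\tau)$. For $k\notin Z(\tau)$ we have $\partial_kF_g(\tau)\neq0$, so $\tau_k$ is at a bound and the gradient step points strictly out of the box. Therefore

$$\Psi_{\hat g}(\theta)\in S\quad\text{for all }(\theta,\hat g)\text{ near }(\tau,g). \tag{11}$$

Near $\tau$, the Hessian of $F$ restricted to $S$ lies between $\frac\lambda2I$ and $\Lambda I$. So on $S$ near $\tau$, the map $\Psi_g$ contracts the distance to $\tau$ by the factor $1-\lambda/(2\Lambda)$. Thus $\tau$ attracts a neighborhood of itself.

The basins of the stationary points are therefore open and disjoint, and they cover the connected set $\Omega$. Hence $F_g$ has exactly one stationary point $\tau(g)$, which is its global minimizer. A minimizer of $F$ over a component of a sublevel set is stationary, since a descent segment from it would remain in that component. So the sublevel sets are connected.

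By uniqueness and compactness, $\tau(g)$ is continuous in $g$. For $\hat g$ near $g$, (11) gives $\tau(\hat g)\in S$. Adding the two stationarity inequalities then yields

$$\frac\lambda2|\tau(\hat g)-\tau(g)|^2\le(\hat g-g)'(\tau(\hat g)-\tau(g)).$$

Following the segment from $0$ to $g$, we obtain $|\tau(g)-\tau(0)|\le2|g|/\lambda$. Since $\tau(g)$ minimizes $F_g$,

$$F(\tau(g))-\min F\le g'(\tau(g)-\tau(0))\le2|g|^2/\lambda. \tag{12}$$

Now consider a step $\tau\to\tau^+$ for $F$. The vector

$$g:=\nabla F(\tau^+)-\nabla F(\tau)+\Lambda(\tau-\tau^+)$$

is a residual at $\tau^+$, and $|g|\le2\Lambda|\tau^+-\tau|$. By (10) applied to $F$,

$$F(\tau)-F(\tau^+)\ge|g|^2/(8\Lambda). \tag{13}$$

So at most $8\Lambda D/\epsilon^2$ steps have $\|g\|_\infty\ge\epsilon$. In every other step $\tau^+=\tau(g)$, and (12) and (13) show that $F-\min F$ is divided by at least $1+\lambda/(16\Lambda)$. This gives (9). ∎

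## IV. THE ONE-DIMENSIONAL INEQUALITY

The last sum in (7) can be negative. Even in steady state it has the same order in $T$ as the smallest eigenvalue of the remaining terms, so we have to compare constants.

In this section $\sigma$ is a scalar function on $[0,H]$ with Lipschitz derivative, such that

$$\ddot\sigma=w-s,\qquad 0\le s\le1,\qquad \operatorname{Lip}w\le K,\qquad|\ddot\sigma|\le K.$$

Let $t_1<t_2<\cdots$ be finitely many points of $[0,H]$ such that, for some $0<\ell_0\le h/2$,

$$t_{i+1}-t_i\ge\ell_0,\qquad|\sigma(t_i)|\le\ell_0^2/400. \tag{14}$$

Put $m_i:=-\dot\sigma(t_i)$. A gap between consecutive points is *short* if its length is at most $h$, and *long* otherwise. The outer sides of the first and last points count as long gaps.

*Lemma 4.1:* If $t_i$ and $t_j$ are the ends of a short gap of length $\ell$, then

$$|m_i+m_j|\le0.27\,\ell,\qquad |m_i|\le K\ell. \tag{15}$$

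If both gaps at $t_i$ are short, with lengths $\ell_-$ and $\ell_+$, then

$$|m_i|\,(1/\ell_-+1/\ell_+)\le0.52. \tag{16}$$

*Proof:* For a gap $[t_i,t_{i+1}]$ of length $\ell$, put $\Delta:=(\sigma(t_i)-\sigma(t_{i+1}))/\ell^2$. By (14), $|\Delta|\le0.005$. Taylor's formula at the two ends gives

$$\begin{aligned}
m_i/\ell&=\Delta+\int_0^1(1-\xi)\,\ddot\sigma(t_i+\xi\ell)\,d\xi,\\
m_{i+1}/\ell&=\Delta-\int_0^1\xi\,\ddot\sigma(t_i+\xi\ell)\,d\xi.
\end{aligned} \tag{17}$$

The second bound in (15) follows at once.

On one short gap, or on two adjacent ones, $\ddot\sigma$ takes values in an interval of length $1+2Kh=1.02$. It therefore differs from a constant by at most $0.51$.

Add the two equations in (17). The weight $1-2\xi$ has integral zero, so the constant cancels. Its absolute integral is $1/2$, so the sum is bounded by $0.01+0.255<0.27$.

For (16), add the second equation for the left gap to the first equation for the right gap. The constant cancels again, and the sum is bounded by $0.01+0.51$. ∎

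*Lemma 4.2:* Let $y:[-h,H+h]\to\mathbb R$ have jumps $v_i$ at the points $t_i$ and be Lipschitz on each complementary interval. Put $E:=(\|y\|+h\|\dot y\|)^2$, where the norms are those of $L^2$ and $\dot y$ is the derivative between jumps. Then

$$\sum_i\min\{m_i,M\}\,v_i^2\le0.8\,E,\qquad\sum_iv_i^2\le4E/\ell_0. \tag{18}$$

*Proof:* Attach a *cell* to each side of each $t_i$. If the gap on that side is short, the cell is the whole gap. If it is long, the cell is the adjacent interval of length $h/2$. Distinct cells have disjoint interiors.

Let $E_I$ be defined as $E$, with the norms taken over the cell $I$. Minkowski's inequality gives $\sum_IE_I\le E$. Since $|I|\le h$, the Cauchy–Schwarz inequality gives

$$\sup_I|y|\le\sqrt{E_I/|I|},\qquad\int_I|\dot y|\le\sqrt{E_I/h}. \tag{19}$$

If $I_-$ and $I_+$ are the cells at $t_i$, it follows that

$$|v_i|\le\sqrt{E_{I_-}/|I_-|}+\sqrt{E_{I_+}/|I_+|}. \tag{20}$$

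Each cell has length at least $\ell_0$ and belongs to at most two points. This proves the second inequality in (18).

For the first, put $c_i:=\min\{m_i,M\}$. A *cluster* is a maximal set of points joined by short gaps. Different clusters share no cell. It thus suffices to show, for each cluster, that $\sum c_iv_i^2\le0.8E_*$, where $E_*$ is the sum of $E_I$ over its cells. Call a cluster *exceptional* if it has exactly two points and exactly one of them has $m_i>0$.

*Case 1: The cluster is not exceptional.* Discard the terms with $m_i\le0$. Give each remaining point a share $\alpha$ of each of its two cells:

- $\alpha=m_i/(m_i+m_j)$ if the cell is a short gap whose other end has $m_j>0$;
- $\alpha=1$ otherwise.

The shares of a cell sum to at most one. Put $\chi_\pm:=c_i/(\alpha_\pm|I_\pm|)$. By (20) and the Cauchy–Schwarz inequality,

$$c_iv_i^2\le(\chi_-+\chi_+)(\alpha_-E_{I_-}+\alpha_+E_{I_+}).$$

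It remains to show that $\chi_-+\chi_+\le0.8$.

On a long side, $\chi\le2M/h\le0.01$. On a short side of length $\ell$, (15) gives $\chi\le0.27$ if the other end has $m_j>0$, and otherwise $\chi\le m_i/\ell$. If both sides are long, there is nothing more to prove. If both are short, (16) bounds the sum by $\max\{0.54,\ 0.27+0.52,\ 0.52\}=0.79$.

Suppose exactly one side is short, with other end $t_j$. If $m_j>0$, the sum is at most $0.28$. If $m_j\le0$, then $t_j$ has two short gaps, because the cluster is not exceptional. Hence $|m_j|\le0.52\ell$ by (16), and $m_i\le0.79\ell$ by (15). The sum is then at most $0.8$.

*Case 2: The cluster is exceptional.* Let its points be $t_i$ and $t_j$, at distance $\ell$, with $m_i>0\ge m_j$. Here the negative term is needed. Put $\mu:=\min\{c_i,-m_j\}$. Then

$$\begin{aligned}
c_iv_i^2+c_jv_j^2&\le(c_i-\mu)v_i^2+\mu(v_i^2-v_j^2)\\
&\le(c_i-\mu)v_i^2+2\mu|v_i|\,|v_i+v_j|.
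\end{aligned}$$

By (15), $c_i-\mu\le\min\{M,\,0.27\ell\}$ and $\mu^2\le MK\ell$. By (20), $v_i^2\le(2/h+1/\ell)E_*$. Hence

$$(c_i-\mu)v_i^2\le0.28E_*,\qquad\mu^2v_i^2\le3MKE_*.$$

The sum $v_i+v_j$ is the difference of the two outer limits of $y$, minus the integral of $\dot y$ over the gap. So (19) gives $(v_i+v_j)^2\le5E_*/h$. Since $MK/h=1/400$,

$$c_iv_i^2+c_jv_j^2\le\big(0.28+2\sqrt{15/400}\big)E_*<0.8E_*.$$

This completes the proof. ∎

## V. THE N-DIMENSIONAL PROBLEM

The *averaged problem* is to minimize (1) over all measurable $s$ with values in $[\delta,1-\delta]$. It is strictly convex on a weakly compact set, so it has a unique solution $\bar s$. For given $H$, this solution does not depend on $T$ or on the pattern. Its switching function $\bar\sigma$ satisfies

$$\bar\sigma(t)(\bar s(t)-d)\le0\quad\text{for a.e. }t\text{ and all }d\in[\delta,1-\delta]. \tag{21}$$

We first show that all approximately stationary points have nearly the same switching function. An exponential weight, as in turnpike estimates [8], makes the bound independent of the horizon.

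*Lemma 5.1:* Let $\epsilon\le T\le1$. For any pattern, the switching function of any $\epsilon$-stationary point of $J$ satisfies

$$|\sigma(t)-\bar\sigma(t)|+|\dot\sigma(t)-\dot{\bar\sigma}(t)|\le C_0T^{1/4},\qquad0\le t\le H,$$

where $C_0$ is a universal polynomial in $R$.

*Proof:* A tilde denotes the difference between a PWM quantity and its averaged counterpart. Fix $t^*\in[0,H]$, and put $\nu:=1/(6R^2)$ and $\omega(t):=e^{-\nu|t-t^*|}$. We have $\frac{d}{dt}(\tilde p'\tilde x)=\tilde\sigma\tilde s-|\tilde x|^2$ and $\tilde x(0)=0$. Therefore

$$W:=\int_0^H\omega|\tilde x|^2+\omega(H)\tilde x(H)'P\tilde x(H)=\int_0^H\omega\tilde\sigma\tilde s+\int_0^H\dot\omega\,\tilde p'\tilde x. \tag{22}$$

Let $\psi(t):=Re^{-t/(2R)}$. By (2) and $\nu\le1/R$,

$$\sqrt{\omega(t)}\,|\tilde p(t)|\le\int_t^H\psi(\theta-t)\sqrt{\omega(\theta)}\,|\tilde x(\theta)|\,d\theta+\psi(H-t)\sqrt{RW}.$$

By Young's inequality, both the $L^2$ norm and the supremum of the left side are at most $3R^2\sqrt W$. The last integral in (22) is thus at most $3R^2\nu W=W/2$. Hence $W\le2\int\omega\tilde\sigma\tilde s$.

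Consider period $k$. Let $\omega_k$ be the maximum of $\omega$ on it, and $\bar d_k$ the mean of $\bar s$. On this period $\omega\sigma$ and $\omega\bar\sigma$ have Lipschitz constant at most $2K\omega_k$. For either edge, $\epsilon$-stationarity and (6) give $\sigma(\tau_k)(d_k-\bar d_k)\le\epsilon$. Comparing $\omega\sigma$ with its value at $\tau_k$, we get

$$\int_{kT}^{(k+1)T}\omega\sigma(s-\bar s)\le(1+2K)\omega_kT^2.$$

By (21), and because $d_k-s$ has mean zero,

$$\int_{kT}^{(k+1)T}\omega\bar\sigma(\bar s-s)\le\int_{kT}^{(k+1)T}\omega\bar\sigma(d_k-s)\le2K\omega_kT^2.$$

Since $T\sum_k\omega_k\le4/\nu$, summation gives $W\le CT$. Thus $|\tilde\sigma(t^*)|\le C\sqrt T$ for every $t^*$.

Finally, every $t$ lies in a subinterval of $[0,H]$ of length $\ell:=T^{1/4}/R$. The mean value theorem and $|\ddot{\tilde\sigma}|\le2K$ give $|\dot{\tilde\sigma}(t)|\le C\sqrt T/\ell+2K\ell\le CT^{1/4}$. ∎

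*Definition 5.1:* Let $0<\gamma\le M/4$. A pattern is *$\gamma$-matched* if, for every period $k$ with $|\bar\sigma(kT)|\le\gamma$,

$$\begin{aligned}
\dot{\bar\sigma}(kT)&>-3M/4&&\text{if the period is trailing},\\
\dot{\bar\sigma}(kT)&<-M/4&&\text{if the period is leading}.
\end{aligned}$$

*Theorem 5.1:* There is a universal polynomial $C_1$ in $R$ with the following property. Let $0<\delta<1/2$, let the pattern be $\gamma$-matched, and let $T\le\gamma^4/C_1$. Then:

1) $J$ has exactly one stationary point in $\Omega$, which is its global minimizer. All sublevel sets of $J$ are connected.

2) For $0<\zeta<1$, gradient search with step $T/(2K)$, started anywhere in $\Omega$, achieves $J-\min J\le\zeta$ within

$$\frac{CN}{(\delta T)^4}+\frac{C}{\delta T^2}\log\frac1\zeta \tag{23}$$

steps.

*Remark 5.1:* Since $1/T\le RN$, the bound (23) is polynomial in $N$, $R$, $1/\delta$ and $\log(1/\zeta)$. Each step consists of one forward integration of $x$, one backward integration of $p$, and a clipping. The state dimension does not enter (23) except through $R$.

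*Remark 5.2:* The averaged solution may have any number of saturated and singular arcs. No strict complementarity or regularity of their junctions is assumed. The polynomial $C_1$ does not depend on $\delta$.

*Proof:* Choose $C_1$ so that $T\le\gamma^4/C_1$ implies

$$T\le h/2,\qquad C_0T^{1/4}+2KT\le\gamma. \tag{24}$$

We verify the hypothesis of Lemma 3.1 with $\epsilon:=(\delta T)^2/100$.

Let $\tau$ be $\epsilon$-stationary and let $k\in Z(\tau)$, so that $|\sigma(\tau_k)|\le\epsilon$. Put $m_k:=-\dot\sigma(\tau_k)$. Lemma 5.1, (5) and (24) give

$$|\bar\sigma(kT)|\le\gamma,\qquad|m_k+\dot{\bar\sigma}(kT)|\le\gamma\le M/4.$$

Since the pattern is matched, $m_k<M$ in a trailing period and $m_k>0$ in a leading period. In both cases

$$o_km_k\le\min\{m_k,M\}. \tag{25}$$

The points $\tau_k$, $k\in Z(\tau)$, satisfy (14) with $\ell_0=2\delta T$. Let $v$ be supported on $Z(\tau)$, and let $z$ be as in (7). Extend $z$ by zero on $[-h,0]$ and by $z(H)$ on $[H,H+h]$. Since $P\ge hI$,

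$$\|z\|^2\le\int_0^H|z|^2+z(H)'Pz(H).$$

The function $y:=b'z$ has jumps $o_kv_k$. Between the jumps, $|y|\le|z|$ and $|\dot y|\le R|z|$. The quantity $E$ of Lemma 4.2 therefore satisfies $E\le(1+hR)^2\|z\|^2$, and so $\|z\|^2\ge0.99E$. Now (7), (25) and (18) give

$$v'\nabla^2J\,v\ge0.99E-0.8E\ge\frac{\delta T}{11}|v|^2.$$

Apply Lemma 3.1 with $\lambda=\delta T/11$, with $\Lambda=2K/T$ from (8), and with $D=CH$ from (5). The term involving $\log D$ in (9) is absorbed by the first term of (23). ∎

Without a minimum pulse width, a weaker conclusion remains true.

*Corollary 5.1:* Let $\delta=0$, let the pattern be $\gamma$-matched, and let $T\le\gamma^4/C_1$. Then all sublevel sets of $J$ are connected. In particular, any strict local minimizer is the unique global minimizer.

*Proof:* We indicate the duty cycle bound by a subscript. Clipping $\bar s_0$ shows that $J(\bar s_\delta)\to J(\bar s_0)$ as $\delta\to0$. By (21), the difference is at least $\frac12\|\bar x_\delta-\bar x_0\|^2$. By (5), $\bar x_\delta$ then converges uniformly, and so $\bar\sigma_\delta\to\bar\sigma_0$ in $C^1$.

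Matching is an open condition on finitely many values of $\bar\sigma$ and $\dot{\bar\sigma}$. Theorem 5.1 thus applies on $\Omega_\delta$ for all small $\delta>0$.

Take two points of $\{J\le c\}$ and a level $c_1>c$. For small $\delta$, the segments joining these points to their projections on $\Omega_\delta$ lie in $\{J\le c_1\}$. Hence the two points lie in one component of $\{J\le c_1\}$. As $c_1\downarrow c$, these components form a nested family of compact connected sets. Their intersection is a connected subset of $\{J\le c\}$ containing both points.

A strict local minimizer is isolated in its own sublevel set, so it is the whole of that set. ∎

*Corollary 5.2:* Replace $bs$ by $\sum_{j=1}^{n_s}b_js_j$, where $n_s\le R$ and the $b_j$ are orthonormal in coordinates with $Q=I$. Suppose the pattern of each switch $j$ is $\gamma$-matched with respect to $b_j'\bar p$. Then Theorem 5.1 holds with step $T/(2n_sK)$ and larger universal polynomials.

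*Proof:* By orthogonality, $\sigma_j:=b_j'p$ satisfies $\ddot\sigma_j=w_j-s_j$, and (5) is unchanged. The bound (8) gains a factor $n_s$. In Lemma 5.1 the estimates on each period are summed over $j$.

In (7), $z$ and the last sum now collect the edges of all switches. The function $y_j:=b_j'z$ jumps only at the edges of switch $j$, so Lemma 4.2 applies to each $y_j$ separately. Bessel's and Minkowski's inequalities give $\sum_jE_j\le(1+hR)^2\|z\|^2$. The rest of the proof is the same. ∎

## VI. APPLICATION IN HYBRID MPC

An MPC controller has to solve the problem for every state it may measure. We first show that a matched pattern is always available, and that it can be found without solving the averaged problem. Throughout this section $\delta>0$ and $\epsilon=(\delta T)^2/100$.

*Corollary 6.1:* Let $T\le(M/4)^4/C_1$. For any data satisfying (2), proceed as follows.

1) With all periods trailing, run gradient search until an $\epsilon$-stationary point is reached. Let $\sigma$ be its switching function.

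2) Make period $k$ leading if $|\sigma(kT)|\le M/2$ and $\dot\sigma(kT)<-M/2$.

3) Run gradient search with the resulting pattern.

The problem in step 3 has exactly one stationary point. The total number of gradient steps needed to solve it to accuracy $\zeta$ obeys (23).

*Proof:* Inequality (13) requires only the bound on $\|\nabla^2J\|$. Step 1 therefore ends within $CN(\delta T)^{-4}$ iterations.

By Lemma 5.1 and (24), $\sigma$ and $\dot\sigma$ differ from $\bar\sigma$ and $\dot{\bar\sigma}$ by less than $M/4$. Suppose $|\bar\sigma(kT)|\le M/4$. Then $|\sigma(kT)|\le M/2$, so the period is leading exactly when $\dot\sigma(kT)<-M/2$. This gives the two inequalities of Definition 5.1. The pattern is $(M/4)$-matched, and Theorem 5.1 applies. ∎

The optimum in Corollary 6.1 is taken over the duty cycles for the selected pattern. We make no claim about optimizing over patterns.

Next we consider a modulator that only moves the trailing edge, as in [1].

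*Corollary 6.2:* Let all periods be trailing. The conclusions of Theorem 5.1 hold in each of the following cases.

1) The data and $H$ are fixed, $\dot{\bar\sigma}>-3M/4$ at every zero of $\bar\sigma$ in $[0,H]$, and $T=H/N$ is sufficiently small.

2) $0<\gamma\le M/4$, $T\le\gamma^4/C_1$, and some $\epsilon$-stationary point satisfies $\dot\sigma(kT)\ge-M/2$ whenever $|\sigma(kT)|\le2\gamma$.

3) The averaged model can track the reference, that is, $f=-bs_{\rm ref}$ with $\delta\le s_{\rm ref}(t)\le1-\delta$, and both $|x_0|$ and $T$ are at most $1/C_2$, for a universal polynomial $C_2$ in $R$.

*Proof:* In case 1, $|\bar\sigma|$ is bounded away from zero on the compact set $\{\dot{\bar\sigma}\le-3M/4\}$. The pattern is thus $\gamma$-matched for some $\gamma$ independent of $T$.

In case 2, Lemma 5.1 and (24) show that the pattern is $\gamma$-matched.

In case 3, $J(\bar s)\le J(s_{\rm ref})\le C|x_0|^2$. Put $X:=\sup|\bar x|$. By (5), $|\bar x|\ge X/2$ on an interval of length $X/(2KR)$. Hence $X^3\le C|x_0|^2$. For large $C_2$ this gives $|\dot{\bar\sigma}|\le CX<3M/4$, so the pattern is $(M/4)$-matched. ∎

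Case 1 places no bound on the size of the transient. By (21), the only event it excludes in $(0,H)$ is a jump of $\bar s$ from $\delta$ to $1-\delta$ at which $\bar\sigma$ has slope at most $-3M/4$. Case 2 is a certificate that can be checked at a computed point. For a stable plant, case 3 gives a ball of initial states whose radius is independent of the horizon and of the switching frequency.

## VII. EXAMPLES

Both examples are step-down converters in normalized units, with capacitor voltage and inductor current as states, $b=[0,\ 1]'$, $Q=I$, and all periods trailing.

The first converter has a resistive load:

$$A=\begin{bmatrix}-1&1\\-1&0\end{bmatrix},\qquad P=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad x_0=\rho\begin{bmatrix}1\\-1\end{bmatrix},\qquad f=-Ax_0-\frac b2.$$

It starts at the averaged equilibrium for duty cycle $1/2$. The constant reference differs from this equilibrium by an amount proportional to $\rho>0$, which may be arbitrarily small.

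We compare $J$ with its trapezoidal approximation, written without the constant first term:

$$J_s:=\frac T2\sum_{j=1}^N\alpha_j|x(jT)|^2+\frac12x(H)'Px(H),$$

where $\alpha_j=1$ for $j<N$ and $\alpha_N=1/2$. The duty cycle enters the one-period dynamics through

$$\phi(d):=\int_0^{dT}e^{A(T-t)}b\,dt.$$

A *PWA model* replaces $\phi$ by its piecewise linear interpolant at nodes $0=\pi_0<\dots<\pi_r=1$, with $r\ge2$. With such a model, minimizing $J_s$ is a mixed-integer program of the type in [1], with a terminal weight.

*Proposition 7.1:* Fix $\rho$, $H$ and the nodes. For all sufficiently large $N$ divisible by four, the following hold.

1) $J$ has connected sublevel sets for $0\le\delta<1/2$, and exactly one stationary point if $\delta>0$.

2) If $\delta<1/4$, there is an interior point of $\Omega$ at which the number of negative eigenvalues of $\nabla^2J$ is at least a fixed positive fraction of $N$. In particular, $J$ is not quasiconvex.

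3) For $\delta=0$, and for all sufficiently small $\delta>0$ depending on $N$, the cost $J_s$ has at least $2^{N/4}$ strict local minimizers. This holds for both the exact and the PWA model.

*Proof:* Put $\bar p:=\rho[1,\ 0]'$. Then $A'\bar p=-x_0$, $Px_0=\bar p$ and $b'\bar p=0$. So $\bar s\equiv1/2$, $\bar x\equiv x_0$ and $\bar\sigma\equiv0$ for every $\delta$. The pattern is $(M/4)$-matched, and part 1 follows from Theorem 5.1 and Corollary 5.1.

For part 2, take duty cycle $1/2$ before time $H/2$ and $1/2\pm1/4$ after it. As $T\to0$, the PWM input converges weakly to this step function, and $\sigma$ converges in $C^1$ to a limit $\pm\sigma_1$. By (4), $\ddot\sigma_1$ jumps at $H/2$, so $\dot\sigma_1\not\equiv0$. For one choice of sign, $\dot\sigma\le-\kappa<0$ on a fixed interval for all small $T$.

Group the edges in that interval into consecutive pairs. Let $v$ be supported on these pairs and sum to zero on each of them. A pair containing edge $k$ contributes $O(|v_k|)$ to $z$ between its two edges, and $O(T|v_k|)$ afterwards. Since $\sum_k|v_k|\le\sqrt N|v|$, (7) gives

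$$v'\nabla^2J\,v\le(O(T)-\kappa)|v|^2.$$

These vectors form a subspace of dimension proportional to $N$. The Hessian of a quasiconvex function has at most one negative eigenvalue at an interior point [4, Sec. 3.4.3]. This proves part 2.

For part 3, let $\delta=0$. Consider the $2^{N/4}$ duty cycle sequences made of the blocks $(0,1,1,0)$ and $(1,0,0,1)$. The estimates below are uniform over these sequences.

The function $Y(t):=\int_0^t(s-\frac12)$ is $O(T)$ and vanishes at the ends of the blocks. On each block, its integral and the sum of its samples $Y(jT)$ are both zero. Two integrations by parts give

$$x(t)=x_0+bY(t)+O(T^2).$$

For the exact model, $\partial_kJ_s=b'q_k(\tau_k)$, where

$$q_k(t):=T\sum_{j>k}\alpha_je^{A'(jT-t)}x(jT)+e^{A'(H-t)}Px(H).$$

By summation by parts, the terms in $Y$ contribute $O(T^2)$. The error bound for the trapezoidal rule then gives $q_k((k+1)T)=\bar p+\frac T2x_0+O(T^2)$. Multiply by $e^{A'((k+1)T-t)}$ and use $A'\bar p=-x_0$. On period $k$ we obtain

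$$b'q_k(t)=-\rho\big(t-(k+\tfrac12)T\big)+O(T^2). \tag{26}$$

Thus $\partial_kJ_s>0$ when $d_k=0$, and $\partial_kJ_s<0$ when $d_k=1$. Each of the sequences is a strict local minimizer.

The PWA model has the same sampled trajectories at these vertices. Its one-sided derivatives are the means of (26) over the first or the last piece. These are $\rho T(1-\pi_1)/2+O(T^2)$ and $-\rho T\pi_{r-1}/2+O(T^2)$, so the signs are the same. By continuity, the signs persist at the corresponding vertices for small $\delta>0$. ∎

The second converter is lossless, like the circuit in [1]:

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad P=I,\qquad f=-\frac b2,\qquad H=2.$$

It shows that the matching hypothesis cannot be dropped, however fast the switching is.

*Proposition 7.2:* Fix $0\le\delta<1/2$. There is a bounded segment of initial states such that, for every sufficiently small $T$, the cost $J$ has at least two global minimizers for some initial state on the segment.

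*Proof:* Since $A'=-A$, the switching function is $(3-t)b'e^{At}x_0$ plus a term bounded in $C^1$ independently of $x_0$, $s$ and $T$. The linear map from $x_0$ to the value and slope of the first term at $t=1$ is invertible. For $\theta\in[-1,1]$, choose $x_0(\theta)$ so that this value is $\kappa\theta$ and this slope is $-\kappa$.

Fix a large $\kappa$, and let period $k$ contain $t=1$. For small $T$, (6) shows that throughout $\Omega$:

- $\partial_k^2J<0$ for all $\theta$;
- $\partial_kJ>0$ for $\theta=1$;
- $\partial_kJ<0$ for $\theta=-1$.

So every minimizer lies on one of the two faces on which $\tau_k$ is at a bound. The difference between the minima over these faces is continuous in $\theta$ and has opposite signs at $\theta=\pm1$. Where it vanishes, both faces contain a global minimizer. ∎

## VIII. CONCLUSION

We have shown that the exact PWM control problem of a linear plant, with a positive definite integral cost and terminal weight, has a single stationary point when the switching is fast, the minimum pulse width is positive and the edges are matched. Under these conditions gradient search is globally optimal and needs polynomially many steps. If either edge may be modulated, matching can be arranged for every initial state in a prescribed bounded set. The examples show that this behavior does not rest on quasiconvexity, and that sampling the cost can destroy it.

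The frequency threshold that we prove is very conservative, and it does not certify the numerical example of [1]. A threshold of practical size remains to be found, as does the exact slope at which trailing-edge modulation loses uniqueness. State constraints, and converters in which the switch also changes the matrix $A$ [16], are not covered.
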